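# One Cut per Scale: The Sharp Price of a Quantizer That Serves Every Huber Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantizer for binary hypothesis testing is chosen first, and a common Huber contamination bound is revealed afterwards. We determine what this costs in the worst case. Let $J$ be the triangular discrimination of the nominal laws, which is within a factor of two of their squared Hellinger distance. With $K$ outputs, the optimal sample overhead over all feasible levels is $\Theta(J^{-1/(K-1)})$, with universal constants, for every $K\ge2$. The previous upper bound had exponent $18/(K-5)$ and first improved on a single bit at $K=24$. Our encoder is deterministic, and the matching lower bound covers all randomized channels. The trade-off is also sharp near zero loss: keeping a $1-\eta$ fraction of robust Hellinger information at every level takes $\Theta(\eta^{-1}\log(1/J))$ outputs, whereas the best earlier guarantee was a fraction $1/32$. A fixed schedule of encoders lowers the overhead to the optimal $\Theta(1+\log(1/J)/K)$. Finally, we answer an open question about separate bounds under the two hypotheses. At relative total-variation margin $\gamma$ from overlap, constant overhead takes $\Theta\big(\log(1/J)+\sqrt{\log(1/J)/\gamma}\big)$ outputs.

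## 1 Introduction

Consider a sensor that reports one of $K$ symbols per observation. It is designed from two known laws $P$ and $Q$. An analyst later learns that a fraction $\varepsilon$ of the data may be contaminated and must decide between the laws from the reports. The overhead of the sensor is the largest factor, over all feasible $\varepsilon$, by which the reports raise the required sample size.

Anonymous (2026), which we call CNCL, introduced this problem. Its main theorem gives constant overhead with $O(1+\log(1/J))$ outputs. For smaller alphabets it determines the *logarithm* of the worst-case overhead up to a constant factor. This leaves a polynomial gap in the overhead itself. It does not decide, for example, whether four bits give a better rate than one. It also does not decide whether an alphabet controlled by $J$ can keep nearly all of the robust information.

We settle both questions. The starting point is that a common contamination bound transforms the probability gap of every event by the same increasing affine map. So among events of a given size, the one with the largest clean gap has the largest gap at every level. Our encoder records one such event at each of $K-1$ geometrically spaced sizes. Replacing an event by a recorded one enlarges it by at most the spacing ratio, and we show that this ratio is paid only once in information.

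For the converse, a channel with $K$ outputs must annihilate some signed combination of $K$ evidence scales. We turn that combination into an admissible contamination. A similar argument applies when the hypotheses have different contamination bounds. Table 1 lists the results.

**Table 1.** Worst-case results for $J\le1/2$, with $L=\log(1/J)$.

| Quantity | CNCL | This paper |
|---|---|---|
| Overhead with $K$ outputs, upper bound | $O(1/J)$; $O(J^{-18/(K-5)})$ for $K\ge10$ | $O(J^{-1/(K-1)})$ |
| Overhead with $K$ outputs, lower bound | $\Omega(J^{-c/K})$ for some $c>0$ | $\Omega(J^{-1/(K-1)})$ |
| Information kept at every level | $1/32$ with $O(L)$ outputs | $1-\eta$ with $\Theta(L/\eta)$ outputs |
| Overhead of a fixed schedule | $O(L)$ on one family, $K=2$ | $\Theta(1+L/K)$ over all pairs |
| Outputs for separate bounds at margin $\gamma$ | open | $\Theta(L+\sqrt{L/\gamma})$ |

## 2 Problem formulation and related work

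We largely follow the notation of CNCL. Fix distinct laws $P,Q$ on $[d]$ and put
$$m_i=\frac{P_i+Q_i}2,\qquad z_i=\frac{P_i-Q_i}{P_i+Q_i},\qquad J=\sum_i m_iz_i^2,\qquad V=\mathrm{TV}(P,Q)=\sum_im_i|z_i|.$$
Symbols with $m_i=0$ can be sent to any output, and we omit them. Order the rest so that $z_1\ge\dots\ge z_d$. A *prefix* is a set $\{1,\dots,i\}$, possibly empty, and $\mathcal U$ is the family of all prefixes. With $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, we have $J\le h^2(P,Q)\le2J$ and $J\le V$.

A *level* is a pair $\varepsilon=(\varepsilon_P,\varepsilon_Q)\in[0,1)^2$. Write $a=1-\varepsilon_P$ and $b=1-\varepsilon_Q$. The two Huber classes consist of the laws $U\ge aP$ and the laws $W\ge bQ$. They are disjoint, and the level is *feasible*, exactly when
$$G_\varepsilon=\sum_i\max(aP_i,bQ_i)-1>0. \tag{1}$$
A level is *common* if $\varepsilon_P=\varepsilon_Q$, and we then identify it with that number. The feasible common levels are $0\le\varepsilon<\varepsilon_*=V/(1+V)$.

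An encoder is a column-stochastic matrix $T$, applied independently to iid observations from a law in one of the classes. Let $n^T_\varepsilon$ be the least number of encoded observations that allows both worst-case errors to be at most $1/4$. Define the robust information
$$\mathcal I^T_\varepsilon=\min_{U\ge aP,\ W\ge bQ}h^2(TU,TW).$$
We drop the superscript for the identity channel. A deterministic encoder maps the input classes onto the full Huber classes of $TP$ and $TQ$. Our upper bounds therefore also allow contamination after encoding. Appendix A recalls why
$$\frac1{4\mathcal I^T_\varepsilon}\le n^T_\varepsilon\le\frac5{\mathcal I^T_\varepsilon}. \tag{2}$$

The information loss and sample overhead of $T$ over common levels are
$$D_T=\sup_{0\le\varepsilon<\varepsilon_*}\frac{\mathcal I_\varepsilon}{\mathcal I^T_\varepsilon},\qquad R_T=\sup_{0\le\varepsilon<\varepsilon_*}\frac{n^T_\varepsilon}{n_\varepsilon}.$$
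By (2), $D_T/20\le R_T\le20D_T$. Set $\mathcal D_K(J)=\sup_{P,Q}\inf_TD_T$ and $\mathcal R_K(J)=\sup_{P,Q}\inf_TR_T$. The supremum is over finite pairs with the given $J$, and the infimum is over channels with at most $K$ outputs. All implied constants are universal.

**Quantizing for one level.** For clean testing, the worst-case overhead of $K$ outputs is $\Theta(1+\log(1/J)/K)$ (Bhatt et al., 2019; Pensia et al., 2023), and sequential interaction does not reduce it (Kazemi et al., 2025). Pensia et al. (2023) also treat a known total-variation radius through the least-favorable pair of Huber (1965). Their Proposition 2.7 records the folklore fact that the sign bit has clean overhead of order $1/J$ in the worst case, which corresponds to our case $K=2$. Robust sample complexity can jump polynomially under a tiny change of level (Vallinayagam et al., 2026), so every comparison below uses the same level for raw and encoded data.

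**Quantizing for all levels.** CNCL is the closest work. For each $\lambda\ge2$, its Theorem 1 gives a randomized encoder with at most $5+(3\log8+6\log(1/J))/\log\lambda$ outputs and $D_T\le4\lambda^3$. We borrow three ideas from it: bins of geometrically growing mass, rank obstructions for randomized channels, and round-robin schedules. The choice of cuts, the comparison in Lemma 2 and the attacks in our lower bounds are what yield the sharp rates.

**Approximating concave curves.** Saxena et al. (2018, Theorem 1.4) prove a tight bound of the form $\sqrt{\log(\text{range})/\text{accuracy}}$ for polygonal approximation of concave functions. The same geometry lies behind the second term in Theorem 6. We prove the version we need, convert it into an information guarantee, and show that randomized channels cannot avoid the cost.

## 3 One cut per scale serves every common bound

We begin with the upper bound, which holds for every pair and every output budget.

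**Theorem 1 (Optimal reusable representation).** *Let $P\ne Q$, $K\ge2$ and $q=(4/J)^{1/(K-1)}$. There is a deterministic encoder $T$ that partitions the likelihood-ratio order into at most $K$ intervals, preserves $V$, and satisfies*
$$D_T\le\min\{16q,\ 1+C(q-1)\}, \tag{3}$$
*where $C$ is universal. In particular, $n_\varepsilon^T\le320\,q\,n_\varepsilon$ at every feasible common level.*

This implies Theorem 1 of CNCL, constants included. If $K$ is the integer part of the output bound there, then $q\le\lambda^{1/3}$, and $16\lambda^{1/3}<4\lambda^3$ for all $\lambda\ge2$. Three outputs already give overhead $O(J^{-1/2})$, and four bits give $O(J^{-1/15})$.

**Encoder construction.** For an event $E$, define its clean gap and size by
$$\Delta(E)=P(E)-Q(E),\qquad\sigma_0(E)=\min\{P(E),Q(E^c)\}.$$
For $j=0,\dots,K-2$, choose
$$E_j\in\arg\max\{\Delta(E):E\in\mathcal U,\ \sigma_0(E)\le q^{-j}\}. \tag{4}$$
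These $K-1$ prefixes cut $[d]$ into at most $K$ intervals, and the encoder reports the interval. It preserves $V$ because $\Delta(E_0)=V$. A prefix has small size when its cut is near either end of the order. The two signs of evidence thus compete for one cut at each scale.

To analyze the cuts, fix any feasible level, common or not. The guaranteed gap and the size of $E$ become
$$g(E)=aP(E)+bQ(E^c)-1,\qquad\sigma(E)=\min\{aP(E),bQ(E^c)\}.$$
Note that $g\le\sigma$. Define the *energy* of a family $\mathcal F$ of events by
$$\mathcal E(\mathcal F)=\inf\Big\{\int_0^\infty\phi^2:\ \phi\ge0,\ \int_0^{\sigma(E)}\phi\ge g(E)\text{ for all }E\in\mathcal F\Big\}. \tag{5}$$

**Lemma 2 (Energy comparison).** *At every feasible level, the following hold for all $\theta,u,q>0$.*

- *(a) $\mathcal I_\varepsilon\le2\mathcal E(\mathcal U)$.*
- *(b) If $T$ is deterministic and each event in $\mathcal F$ is a union of its bins, then $\mathcal E(\mathcal F)\le4\mathcal I_\varepsilon^T$.*
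- *(c) $\mathcal E(\mathcal F\cup\mathcal F')\le\mathcal E(\mathcal F)+\mathcal E(\mathcal F')$.*
- *(d) If each $E\in\mathcal F$ with $g(E)>0$ has some $E'\in\mathcal F'$ with $\sigma(E')\le q\sigma(E)$ and $g(E')\ge\theta g(E)$, then $\mathcal E(\mathcal F)\le q\theta^{-2}\mathcal E(\mathcal F')$.*
- *(e) If $\sigma\le u$ and $g\le\theta\sigma$ on $\mathcal F$, then $\mathcal E(\mathcal F)\le\theta^2u$.*

Why do $K-1$ cuts suffice? At a common level, $g=(1-\varepsilon)\Delta-\varepsilon$ and $\sigma=(1-\varepsilon)\sigma_0$. Part (d) therefore charges all prefixes with $\sigma_0\ge J/4$ to the cuts, at total cost $q$. The smaller prefixes account for at most half of the clean energy. They also have smaller gaps than the cuts, so contamination weakens them at least as quickly. Appendix C.1 turns this into $D_T\le16q$.

**Nearly lossless encoding.** When $q$ is close to one, the factor 16 dominates, and we use a second partition. It never splits a symbol. Each bin containing more than one symbol has mass at most $\eta(H+J^2/8)$, where $H$ is the mass of the same sign already assigned to stronger bins.

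**Lemma 3 (Small loss).** *For $0<\eta<1/6$, there is an interval partition with at most $2+8\log(3/J)/\log(1+\eta)$ bins that preserves $V$ and satisfies $\mathcal I^T_\varepsilon\ge(1-6\eta)\mathcal I_\varepsilon$ at every feasible common level.*

The proof keeps the raw clipping thresholds and bounds the loss by Jensen gaps of a single convex function (Appendix C.2).

## 4 The matching lower bound and the value of a schedule

Neither randomization nor a different partition improves the order in Theorem 1.

**Theorem 4 (Sharp trade-off).** *There is a universal $c>0$ with the following property. For every $0<J\le1/2$ and $K\ge2$, some strictly positive pair on fewer than $4K$ symbols has this value of $J$ and satisfies*
$$D_T\ge1+c\big((4/J)^{1/(K-1)}-1\big)$$
*for every channel $T$ with at most $K$ outputs. Consequently,*
$$\mathcal R_K(J)\asymp J^{-1/(K-1)},\qquad\mathcal D_K(J)-1\asymp J^{-1/(K-1)}-1. \tag{6}$$
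*For $0<\eta\le1/2$, keeping a $1-\eta$ fraction of the information at every feasible common level takes $\Theta(\eta^{-1}\log(1/J))$ outputs in the worst case.*

In the hard pair, masses grow geometrically while amplitudes fall much faster. Each scale has a level at which the adversary can almost cancel it together with all stronger scales. The adversary may then distribute the small remainder among those scales as it wishes. We align the remainder with the kernel of $T$ (Appendix D).

**Changing the encoder with the index.** The polynomial cost comes from using the same channel on every observation. Since energy is subadditive, the cuts can instead be spread over several observations.

**Proposition 5 (Optimal schedule).** *For every $P\ne Q$ and $K\ge2$, let $M=\lceil\log_2(4/J)/(K-1)\rceil$. There are $M$ deterministic $K$-output encoders whose round-robin schedule needs at most $364Mn_\varepsilon$ observations at every feasible common level. For each $J\le1/2$, some pair forces overhead $\Omega(1+\log(1/J)/K)$ on every fixed schedule, already at $\varepsilon=0$.*

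The lower bound is the known clean obstruction. Thus, with a schedule, not knowing the level adds only a constant factor to the worst-case overhead.

## 5 Separate bounds with a margin

If $\varepsilon_P$ and $\varepsilon_Q$ may differ, preserving feasibility everywhere requires as many outputs as there are likelihood ratios, for strictly positive laws (CNCL, Proposition 10). Section 7 of CNCL asks whether a margin from overlap helps.

At a feasible level, $G_\varepsilon$ in (1) is the total-variation distance between the two classes (Appendix A). We say that a level has *margin $\gamma$* if $G_\varepsilon\ge\gamma V$. For common levels this means $\varepsilon\le(1-\gamma)\varepsilon_*$.

**Theorem 6 (Separate bounds).** *Let $0<J\le1/2$, $L=\log(1/J)$ and $0<\gamma\le1$.*

- *(a) Every pair with this $J$ has a deterministic encoder with $O(L+\sqrt{L/\gamma})$ outputs such that $\mathcal I^T_\varepsilon\ge\mathcal I_\varepsilon/128$ at all levels $(\varepsilon_P,\varepsilon_Q)$ with margin $\gamma$.*
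- *(b) Let $R\ge1$. If every pair with this $J$ has a $K$-output channel with $n_\varepsilon^T\le Rn_\varepsilon$ at all levels with margin $\gamma$, then $K=\Omega\big(L/R+\sqrt{L/(R\gamma)}\big)$.*

A margin therefore removes the dependence on the input alphabet. Margins as small as $1/\log(1/J)$ need no more outputs, in order, than common bounds do. The second term arises because the event with the largest gap now moves with the level, and the encoder must have a cut near each of its possible positions (Appendix F).

## 6 Scope and limitations

The rates are sharp in the worst case over pairs with a given $J$. A particular pair may be much easier to compress, and we have not optimized the universal constants. The $1-\eta$ guarantee concerns robust Hellinger information, since (2) relates information to sample size only up to a constant.

We assume known laws on a finite alphabet and do not address learning the encoder. Theorem 6 measures the margin in total variation, and other notions of margin may have other costs.

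## AI use statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility statement

Appendices A–F contain all proofs. No result depends on a numerical experiment.

## A Huber pairs and the testing bound

The facts in this appendix are classical (Huber, 1965; Le Cam, 1986). We write $U(r)=\sum_iU_ir_i$.

**Sample size.** For any laws $U,W$,
$$2-h^2(U,W)=\inf_{r>0}\{U(r)+W(1/r)\}. \tag{7}$$
The expression in braces is convex in the vector $r$ and affine in $(U,W)$. The encoded classes are compact and convex, so the minimax theorem gives
$$\inf_{r>0}\max_{U,W}\{(TU)(r)+(TW)(1/r)\}=2-\mathcal I_\varepsilon^T.$$
Rescaling $r$ equalizes the maxima of the two terms without increasing their sum. Since $1-x<e^{-x}$ for $x>0$, there is an $r$ with
$$(TU)(r)\le e^{-\mathcal I^T_\varepsilon/2},\qquad(TW)(1/r)\le e^{-\mathcal I^T_\varepsilon/2} \tag{8}$$
for all admissible $U,W$. If $\mathcal I^T_\varepsilon=0$, take $r=1$. Decide $Q$ when $\prod_lr(Y_l)\ge1$. By Markov's inequality, both errors are at most $e^{-n\mathcal I_\varepsilon^T/2}$. As $\mathcal I^T_\varepsilon\le2$, this gives $n_\varepsilon^T\le\lceil2\log4/\mathcal I^T_\varepsilon\rceil\le5/\mathcal I^T_\varepsilon$.

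Conversely, errors of at most $1/4$ force total variation at least $1/2$ between the product laws of every admissible pair. Since $\mathrm{TV}\le h$ and $h^2$ is subadditive over products, the lower bound in (2) follows.

**The Huber pair.** At a feasible level, (1) and continuity give $c_-,c_+\in[0,1)$ such that
$$U^*=\max(aP,c_-bQ),\qquad W^*=\max(bQ,c_+aP) \tag{9}$$
are probability vectors. Every admissible pair has $\mathrm{TV}(U,W)=\sum_i\max(U_i,W_i)-1\ge G_\varepsilon$, with equality for (9). In particular, $\mathcal I_\varepsilon\ge G_\varepsilon^2$.

**A dual bound at common levels.** Let $0<\varepsilon<\varepsilon_*$, so that $c_\pm>0$. Put
$$t_\pm=\frac{1-c_\pm}{1+c_\pm},\qquad r_0=\sqrt{c_+},\qquad r_1=\frac1{\sqrt{c_-}},$$
$$\psi(z)=2\big(1-\sqrt{1-z^2}\big),\qquad\Psi(z)=\max_{r_0\le r\le r_1}\{2-(1+z)r-(1-z)/r\}.$$
A pair with mean masses $m$ and contrasts $z$ has $h^2=\sum_im_i\psi(z_i)$. The function $\Psi$ is convex and satisfies $0\le\Psi\le\psi\le2$. It equals $\psi$ on $[-t_-,t_+]$ and is affine on each side of that interval.

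Let $T$ be deterministic, with bins $B$ of mass $m_B$ and mean contrast $z_B$. In (7), give bin $B$ the value of $r$ that attains $\Psi(z_B)$. The two contaminants contribute at most $\varepsilon r_1$ and $\varepsilon/r_0$, so
$$\mathcal I^T_\varepsilon\ge(1-\varepsilon)\sum_Bm_B\Psi(z_B)+\varepsilon(2-r_1-1/r_0). \tag{10}$$
For the identity channel, the maximizer at symbol $i$ is $\sqrt{W_i^*/U_i^*}$. It equals $r_1$ wherever $U^*>aP$, and $r_0$ wherever $W^*>bQ$. The right side of (10) then equals $h^2(U^*,W^*)$. Hence $\mathcal I_\varepsilon=h^2(U^*,W^*)$, and (10) is an equality for the identity. Subtracting gives
$$\mathcal I_\varepsilon-\mathcal I^T_\varepsilon\le(1-\varepsilon)\sum_B\operatorname{gap}(B),\qquad\operatorname{gap}(B)=\sum_{i\in B}m_i\Psi(z_i)-m_B\Psi(z_B). \tag{11}$$
The pair (9) has mean masses at least $(1-\varepsilon)m_i$, and its contrasts are the $z_i$ clipped to $[-t_-,t_+]$. Therefore
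$$\mathcal I_\varepsilon\ge(1-\varepsilon)(\Gamma_++\Gamma_-),\qquad\Gamma_\pm=\sum_{i:\,\pm z_i>0}m_i\,\psi(\min(|z_i|,t_\pm)). \tag{12}$$

## B Proof of the energy lemma

**Part (a).** For the pair (9), the set $\{U^*>W^*\}$ is the prefix $E_+=\{aP>bQ\}$, and $U^*=aP$ there. On $E_+$, the numbers
$$f_i=1-W_i^*/U_i^*=1-\max\{bQ_i/(aP_i),\,c_+\}$$
are positive and nonincreasing. Let $f:[0,\infty)\to[0,1]$ take these values on consecutive intervals of lengths $aP_i$, and vanish afterwards.

For $x>0$, the set $F_x=\{i\in E_+:f_i>x\}$ is a prefix. Every symbol with $W^*_i>bQ_i$ lies in $E_+$ and has the largest possible value, $f_i=1-c_+$. So if $F_x$ is nonempty, then $W^*(F_x^c)=bQ(F_x^c)$ and
$$g(F_x)=U^*(F_x)-W^*(F_x)=\int_{\{f>x\}}f.$$
The set $\{f>x\}$ is an initial interval of length $aP(F_x)\ge\sigma(F_x)$. Any $\phi$ feasible for $\mathcal U$ therefore satisfies $\int_{\{f>x\}}\phi\ge\int_{\{f>x\}}f$. Integrating over $x$ gives $\int\phi f\ge\int f^2$. By Cauchy–Schwarz,
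$$\int\phi^2\ge\int f^2=\sum_{i\in E_+}\frac{(U_i^*-W_i^*)^2}{U_i^*}\ge\sum_i\Big(\sqrt{U_i^*}-\sqrt{W_i^*}\Big)_+^2.$$
Now exchange $(P,a)$ with $(Q,b)$, reverse the order, and complement each event. This leaves $g$ and $\sigma$ unchanged and gives the same bound with $U^*$ and $W^*$ exchanged. Adding the two bounds yields $2\int\phi^2\ge h^2(U^*,W^*)\ge\mathcal I_\varepsilon$.

**Part (b).** Take admissible $U,W$, and put $\bar U=TU$, $\bar W=TW$ and $p=aTP\le\bar U$. Arrange the values $(1-\bar W_y/p_y)_+$, for $p_y>0$, in nonincreasing order on consecutive intervals of lengths $p_y$. Extend by zero and call the result $\phi_+$. For a union of bins $E$,
$$g(E)\le aP(E)-W(E)\le\sum_{y\text{ in }E}(p_y-\bar W_y)_+\le\int_0^{aP(E)}\phi_+.$$
The last step holds because the sum is the integral of the nonincreasing function $\phi_+$ over a set of measure $aP(E)$. Moreover,
$$\int\phi_+^2=\sum_{p_y>0}\frac{(p_y-\bar W_y)_+^2}{p_y}\le4\sum_y\Big(\sqrt{p_y}-\sqrt{\bar W_y}\Big)_+^2\le4\sum_y\Big(\sqrt{\bar U_y}-\sqrt{\bar W_y}\Big)_+^2.$$
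The symmetric construction gives $\phi_-$ with $g(E)\le\int_0^{bQ(E^c)}\phi_-$ and the same bound with $\bar U,\bar W$ exchanged. Thus $\max(\phi_+,\phi_-)$ is feasible for $\mathcal F$, and its squared norm is at most $4h^2(\bar U,\bar W)$. Minimize over $U,W$.

**Parts (c)–(e).** For (c), take the pointwise maximum of two feasible functions. For (d), if $\phi$ is feasible for $\mathcal F'$, then $x\mapsto(q/\theta)\phi(qx)$ is feasible for $\mathcal F$ and has squared norm $q\theta^{-2}\int\phi^2$. For (e), use $\theta\mathbf 1_{[0,u]}$. ∎

## C Proof of the representation theorem

### C.1 The factor $16q$

Let $\mathcal C=\{E_0,\dots,E_{K-2}\}$ be the cuts (4). At a common level, put $k=\varepsilon/(1-\varepsilon)$ and $e_k(\mathcal F)=\mathcal E(\mathcal F)/(1-\varepsilon)$. Rescaling the variable of integration shows that $e_k$ is the infimum (5) with constraints
$$\int_0^{\sigma_0(E)}\phi\ge\Delta(E)-k.$$
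Parts (c)–(e) of Lemma 2 hold for $e_k$ with these sizes and gaps, by the same proofs. Also $\Delta\le\sigma_0$.

Let $\mathcal S$ be the family of prefixes with $\sigma_0<J/4=q^{-(K-1)}$. Any other prefix $E$ has $q^{-j-1}\le\sigma_0(E)\le q^{-j}$ for some $0\le j\le K-2$. Then $\Delta(E_j)\ge\Delta(E)$ and $\sigma_0(E_j)\le q\sigma_0(E)$. By parts (c) and (d),
$$e_k(\mathcal U)\le e_k(\mathcal S)+q\,e_k(\mathcal C). \tag{13}$$
At $k=0$, part (a) gives $e_0(\mathcal U)\ge J/2$ and part (e) gives $e_0(\mathcal S)\le J/4$. Hence
$$q\,e_0(\mathcal C)\ge J/4. \tag{14}$$

We claim that $e_k(\mathcal S)\le q\,e_k(\mathcal C)$ at every level. Let $\Delta_*=\max_{E\in\mathcal S}\Delta(E)$. If $\Delta_*\le k$, then $e_k(\mathcal S)=0$. Otherwise put $\theta=1-k/\Delta_*>0$. On $\mathcal S$ we have $\Delta-k\le\theta\Delta\le\theta\sigma_0$, so $e_k(\mathcal S)\le\theta^2J/4$.

Every member of $\mathcal S$ competes in each maximization (4). Thus on $\mathcal C$ we have $\Delta\ge\Delta_*$, which gives $\Delta-k\ge\theta\Delta$. It follows that $e_k(\mathcal C)\ge\theta^2e_0(\mathcal C)$, and (14) proves the claim.

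Combining the claim with (13) and parts (a) and (b),
$$\mathcal I_\varepsilon\le2\mathcal E(\mathcal U)\le4q\,\mathcal E(\mathcal C)\le16q\,\mathcal I^T_\varepsilon. \tag{15}$$

### C.2 Proof of Lemma 3

**Bins.** Put $\beta=J^2/8$. Treat the sides $z\ge0$ and $z<0$ separately, visiting symbols in nonincreasing order of amplitude $A_i=|z_i|$. Open a bin $B$ with the next symbol, and let $H_B$ be the mass of the earlier bins on that side. Add further symbols for as long as the bin's mass stays at most $\eta(H_B+\beta)$. No bin mixes positive and negative contrasts, so $V$ is preserved.

Any two consecutive bins multiply $H+\beta$ by more than $1+\eta$. This quantity stays in $[\beta,1+\beta]$, and $(1+\beta)/\beta\le9/J^2$. Each side therefore has at most $1+4\log(3/J)/\log(1+\eta)$ bins.

**Loss.** Fix $0<\varepsilon<\varepsilon_*$ and one side, with threshold $t$ and sum $\Gamma$ from (12). Let $S(x)$ be the mass on this side with amplitude at least $x$. Then
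$$\int_0^tS\,d\psi=\Gamma,\qquad S(t)\psi(t)\le\Gamma,\qquad\beta\psi(t)\le\Gamma. \tag{16}$$
For the last inequality, note that $\min(\psi(A),\psi(t))\ge\psi(A)\psi(t)/2\ge A^2\psi(t)/2$. The side has $\sum m_iA_i=V/2$, so $\sum m_iA_i^2\ge V^2/4\ge J^2/4$.

Singleton bins have zero gap in (11). So do bins whose amplitudes are all at least $t$, since $\Psi$ is affine there. Consider any other bin $B$, with least amplitude $\alpha$ and greatest amplitude $\alpha'$. For every $x\le\alpha'$ we have $H_B\le S(x)$, and hence $m_B\le\eta(S(x)+\beta)$.

If $\alpha'\le t$, then
$$\operatorname{gap}(B)\le m_B(\psi(\alpha')-\psi(\alpha))\le\eta\int_\alpha^{\alpha'}(S+\beta)\,d\psi.$$
The amplitude ranges have disjoint interiors. By (16), these bins contribute at most $2\eta\Gamma$ in total.

At most one bin has $\alpha<t<\alpha'$. View $\Psi$ as a function of the amplitude, and let $\ell$ be the affine function that agrees with it on $[t,1]$. The difference $\Psi-\ell$ is convex and nonnegative, and it vanishes on $[t,1]$. Its maximum on $[0,1]$ is thus its value at zero, which is $\psi(t)/\sqrt{1-t^2}$. Subtracting $\ell$ does not change a Jensen gap. Using also $0\le\Psi\le2$, we obtain
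$$\operatorname{gap}(B)\le m_B\min\Big\{2,\frac{\psi(t)}{\sqrt{1-t^2}}\Big\}\le2m_B\psi(t)\le2\eta(S(t)+\beta)\psi(t)\le4\eta\Gamma.$$
The second inequality holds because either $\sqrt{1-t^2}\ge1/2$ or $\psi(t)>1$.

Summing over both sides and applying (11) and (12) gives $\mathcal I_\varepsilon-\mathcal I_\varepsilon^T\le6\eta\mathcal I_\varepsilon$. Both informations are minima of jointly continuous functions over a fixed compact set of contaminants. They are therefore continuous in $\varepsilon$, which covers $\varepsilon=0$. ∎

### C.3 Combining the two encoders

Let $x=\log q$. If $x>1/200$, use the cuts (4). Then $q/(q-1)\le1+1/x\le201$, so $D_T\le16q\le3216(q-1)$.

If $x\le1/200$, then $K\ge3$. Apply Lemma 3 with $\eta=e^{16x}-1\le17x$. The partition has at most $2+(K-1)/2\le K$ bins, and
$$D_T\le(1-102x)^{-1}\le1+209x\le\min\{3,\ 1+209(q-1)\}.$$
Thus (3) holds with $C=3216$. The sample bound follows from (2). ∎

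## D Proof of the lower bound

### D.1 The hard pair and the attack

Fix $J\le1/2$ and an integer $N\ge2$. Put
$$\Lambda=\frac{1+J}{2J},\qquad\kappa=\Lambda^{1/(N-1)},\qquad u_j=2J\kappa^j\quad(0\le j<N).$$
Let $\mu_0=u_0$ and $w_0=J$. For $j\ge1$, let $\mu_j=w_j=u_j-u_{j-1}$. Since $u_{N-1}=1+J$, the $w_j$ sum to one.

For small $\delta>0$, set $A_j=\delta^{2j}$ for $j\ge1$, and choose $A_0\in(0,1)$ so that $\sum_jw_jA_j^2=J$. Then $A_0\to1$ as $\delta\to0$. On the symbols $(s,j)$ with $s=\pm1$, define
$$P(s,j)=\frac{w_j(1+sA_j)}2,\qquad Q(s,j)=\frac{w_j(1-sA_j)}2.$$
This pair is strictly positive and has the prescribed $J$.

Give $\mathbb R^N$ the inner product $\langle f,\xi\rangle=\sum_i\mu_if_i\xi_i$. For $\xi\in\mathbb R^N$, let $v^\xi(s,i)=s\mu_i\xi_i$, and define $\mathcal N_T=\{\xi:Tv^\xi=0\}$. Each $v^\xi$ sums to zero, so $Tv^\xi$ does too. If $T$ has at most $K$ outputs, it follows that
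$$\dim\mathcal N_T\ge N-K+1. \tag{17}$$

**Lemma 7 (Kernel attack).** *For each $0\le j<N$ there is a feasible common level $\varepsilon_j$ with the following property. If $\xi\in\mathcal N_T$, $f_i=0$ for $i>j$, and $\sum_i\mu_if_i=u_j$, then*
$$\frac{\mathcal I^T_{\varepsilon_j}}{\mathcal I_{\varepsilon_j}}\le\frac{\|f-\xi\|^2}{u_j}+o(1).$$
*Here $\delta\to0$ with $J,N$ fixed. The error is uniform over all channels $T$ and over $f,\xi$ in any fixed bounded set.*

*Proof.* Put $t=\delta^{2j+1}$, $\nu_i=w_i(A_i-t)_+/(1+t)$ and $k=\sum_i\nu_i$. Then $0<k<V$, so $\varepsilon_j=k/(1+k)$ is feasible. Direct substitution shows that (9) holds with $c_\pm=(1-t)/(1+t)$. The measure $(1+k)U^*$ is $P$ with mass $\nu_i$ added at each $(-1,i)$. The measure $(1+k)W^*$ is $Q$ with mass $\nu_i$ added at each $(+1,i)$.

We have $\nu_0\to J$ and $\nu_i\to0$ for $i\ge1$. At the symbol $(s,i)$, therefore,
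$$(1+k)(U^*+W^*)=w_i+\nu_i=\mu_i+o(1),$$
$$(1+k)(U^*-W^*)=s(w_i+\nu_i)\min(A_i,t)=st\big(\mu_i\mathbf 1\{i\le j\}+o(1)\big).$$
Since $\psi(z)=z^2+O(z^4)$,
$$\mathcal I_{\varepsilon_j}=h^2(U^*,W^*)=\frac{t^2}{1+k}(u_j+o(1)). \tag{18}$$

For $i\le j$, replace $\nu_i$ by $\nu_i-t\mu_i(f_i-1)$ in both contaminants. Their total masses do not change. The new masses are nonnegative for small $\delta$, because $\nu_i/t\to\infty$ for $i\le j$. We obtain an admissible pair $U,W$ with
$$(1+k)(U+W)=\mu_i+o(1),\qquad(1+k)(U-W)=st(\mu_if_i+o(1)).$$
Now set
$$U'=U-\frac{t\,v^\xi}{2(1+k)},\qquad W'=W+\frac{t\,v^\xi}{2(1+k)}.$$
These vectors sum to one. Their coordinates tend to $\mu_i/(2+2J)>0$, so they are laws for small $\delta$. They need not be admissible, but $TU'=TU$ and $TW'=TW$. Their contrast at $(s,i)$ is $st(f_i-\xi_i+o(1))$. By data processing,
$$\mathcal I^T_{\varepsilon_j}\le h^2(TU,TW)\le h^2(U',W')=\frac{t^2}{1+k}\big(\|f-\xi\|^2+o(1)\big).$$
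Divide by (18). The channel enters these estimates only through $\xi$, which gives the uniformity. ∎

### D.2 Few outputs

Take $N=K$. By (17), $\mathcal N_T$ contains some $\xi\ne0$. Choose $j$ to maximize $|\sum_{i\le j}\mu_i\xi_i|$, and rescale $\xi$ so that this partial sum equals $u_j$. Then $|\mu_i\xi_i|\le2u_j$ for all $i$, so $\xi$ is bounded independently of $T$.

Apply Lemma 7 with $f_i=\xi_i\mathbf 1\{i\le j\}$. For $i>j$ we have $\mu_i=u_j(\kappa-1)\kappa^{i-j-1}$, so
$$\frac{\|f-\xi\|^2}{u_j}\le4u_j\sum_{i>j}\frac1{\mu_i}\le\frac{4\kappa}{(\kappa-1)^2}.$$
For one sufficiently small $\delta$, every $K$-output channel therefore satisfies
$$D_T\ge\frac{(\kappa-1)^2}{5\kappa}\ge\frac{\kappa-2}5,\qquad\kappa=\Lambda^{1/(K-1)}. \tag{19}$$

### D.3 Many outputs

Take $N=2K-1$, so that $\dim\mathcal N_T\ge K$. Define unit vectors $\chi_j$ by $\chi_j(i)=\mathbf 1\{i\le j\}/\sqrt{u_j}$. Their Gram matrix is $(\rho^{|i-j|})$ with $\rho=\kappa^{-1/2}$, the matrix of Kac et al. (1953). Its entries are Fourier coefficients of the Poisson kernel $(1-\rho^2)/(1-2\rho\cos\omega+\rho^2)$. By Parseval's identity, its eigenvalues are at least the minimum of that kernel, which is
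$$\lambda_0=\frac{1-\rho}{1+\rho}=\tanh\frac{\log\Lambda}{8(K-1)}.$$

There are $N$ vectors in dimension $N$, so the operator $\sum_j\langle\chi_j,\cdot\rangle\chi_j$ has the same eigenvalues. If $\Pi$ is the orthogonal projection onto $\mathcal N_T$, taking a trace gives $\sum_j\|\Pi\chi_j\|^2\ge K\lambda_0$. Some $j$ thus has $\|\Pi\chi_j\|^2\ge K\lambda_0/N$.

Apply Lemma 7 with $f=\sqrt{u_j}\,\chi_j$ and $\xi=\Pi f$, which are bounded independently of $T$. The retained fraction is at most $1-K\lambda_0/N+o(1)$. Since $K/N>1/2$, for one sufficiently small $\delta$ every $K$-output channel satisfies
$$D_T\ge1+\frac12\tanh\frac{\log\Lambda}{8(K-1)}. \tag{20}$$

### D.4 Proof of Theorem 4

Let $q=(4/J)^{1/(K-1)}$. Since $\Lambda\ge3/2$, we have $4/J\le8\Lambda\le\Lambda^7$.

If $q\ge128$, use (19). There $\kappa\ge q/8\ge16$, so $D_T-1\ge\kappa/10\ge q/80$. If $q<128$, then (20) gives $D_T-1\ge\frac12\tanh((\log q)/56)$. On $1<q<128$ this is at least a universal multiple of $q-1$. This proves the first assertion.

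Put $q'=J^{-1/(K-1)}$. From $q'\le q\le\min\{4q',q'^3\}$ we get $q'-1\le q-1\le7(q'-1)$. Theorem 1 and (2) now give (6).

Finally, retention $1-\eta$ with $\eta\le1/2$ forces $c\log q\le c(q-1)\le2\eta$. Hence $K=\Omega(\eta^{-1}\log(1/J))$. Lemma 3, applied with $\eta/6$, attains this order. ∎

## E Proof of the schedule bound

**Upper bound.** Construct the cuts (4) for the output budget $M(K-1)+1$, for which $q\le2$. Divide them into $M$ groups of at most $K-1$ cuts. Group $l$ defines an encoder $T_l$ with at most $K$ outputs. By (15) and Lemma 2(b,c),
$$\mathcal I_\varepsilon\le8\mathcal E(\mathcal C)\le32\sum_{l=1}^M\mathcal I_\varepsilon^{T_l}.$$
Use the score (8) for each encoder and multiply over all observations. After $n$ rounds, both errors are at most $e^{-n\mathcal I_\varepsilon/64}$. It suffices to take $n=\lceil64\log4/\mathcal I_\varepsilon\rceil\le91/\mathcal I_\varepsilon\le364n_\varepsilon$.

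**Lower bound.** We use the standard obstruction with equal information at each scale (Bhatt et al., 2019; Pensia et al., 2023, Lemma 3.6), normalized to a prescribed $J\le1/2$. Let $\ell=\lceil\log_4(1/J)\rceil$ and $w=J/\ell$. For $0\le l<\ell$, take two symbols with contrasts $\pm2^{-l}$, each of mean mass $w4^l/2$. The total mass is at most $J4^{\ell-1}\le1$. Put the rest on a symbol with $z=0$. This pair has the prescribed $J$.

For any channel, an output $y$ of mean mass $\mu$ satisfies
$$\Big|\sum_iT(y\mid i)m_iz_i\Big|\le\sum_l\min(\mu2^{-l},w2^l)\le4\sqrt{w\mu}.$$
Since $\psi(z)\le2z^2$, it contributes at most $32w$ to $h^2(TP,TQ)$. Any schedule of $K$-output channels thus needs at least $\ell/(128KJ)$ clean observations, while $n_0\le5/J$. Its overhead is at least one, and also at least
$$\frac{\ell}{640K}\ge\frac{\log(1/J)}{900K}. \tag{21}$$
This proves Proposition 5. ∎

## F Proof of the theorem on separate bounds

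### F.1 Construction

**Cuts near the largest gap.** For an interval $B$ of symbols, let $\omega(B)=m_B(\max_Bz-\min_Bz)$. Divide the alphabet into shells: the set $\{|z|\le V\}$ and, for each sign and $l\ge0$, the set $\{2^lV<|z|\le2^{l+1}V\}$. Since $V\ge J$, there are $S=O(L)$ nonempty shells. The central shell has weight $\omega\le2V$. The others have total weight at most $\sum_im_i|z_i|=V$.

Split each shell greedily into maximal intervals of weight at most $\gamma V/4$. The union of two consecutive pieces has weight greater than $\gamma V/4$. By Cauchy–Schwarz, disjoint subintervals $B'$ of a shell $B$ satisfy $\sum\sqrt{\omega(B')}\le\sqrt{\omega(B)}$. The shell thus has at most $1+4\sqrt{\omega(B)/(\gamma V)}$ pieces. A second use of Cauchy–Schwarz bounds the total by $S+4\sqrt{3S/\gamma}$. Record every prefix that is a union of pieces.

Fix a level with margin $\gamma$, and put $\tau=(b-a)/(a+b)$. Adding symbol $i$ to an event changes $g$ by
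$$aP_i-bQ_i=(a+b)m_i(z_i-\tau).$$
So $g$ is unimodal along the prefixes, with maximum $G_\varepsilon$ at $\{z>\tau\}$. This prefix splits at most one piece $B$, and in that case $\tau$ lies between the extreme contrasts of $B$. Removing its part in $B$ lowers $g$ by at most $2\omega(B)\le\gamma V/2$. Hence some recorded prefix $F$ has $g(F)\ge G_\varepsilon/2$.

**Cuts at dyadic sizes.** Let $u_*=\gamma^2V^2/4$. For each power of two $u\in[u_*,1]$, also record the longest prefix with $P(E)\le u$ and the shortest prefix with $Q(E^c)\le u$. This adds $O(L+\log(1/\gamma))$ cuts. The full recorded family $\mathcal C$ does not depend on the level. It defines an encoder $T$ with $O(L+\sqrt{L/\gamma})$ outputs.

**Information.** Let $E$ be a prefix with $g(E)>0$ and $\sigma(E)\ge u_*$. Suppose that $\sigma(E)=aP(E)$, the other case being symmetric. Choose a power of two $u\le1$ with $P(E)\le u\le2P(E)$. Let $E_u\supseteq E$ be the longest prefix with $P(E_u)\le u$.

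The prefix $E'=F\cap E_u$ belongs to $\mathcal C$ and has $\sigma(E')\le au\le2\sigma(E)$. Either $E'=F$ or $E\subseteq E'\subseteq F$. By unimodality, in both cases
$$g(E')\ge\min\{g(E),g(F)\}\ge g(E)/2.$$
Apply Lemma 2(d) with $q=2$ and $\theta=1/2$ to these prefixes, and Lemma 2(e) to those with $\sigma<u_*$. Together with parts (a)–(c), this gives
$$\mathcal I_\varepsilon/2\le\mathcal E(\mathcal U)\le u_*+8\mathcal E(\mathcal C)\le u_*+32\,\mathcal I^T_\varepsilon.$$
Since $u_*\le G_\varepsilon^2/4\le\mathcal I_\varepsilon/4$, Theorem 6(a) follows.

### F.2 Necessity

The clean level has margin one. Under the hypothesis of part (b), (21) therefore gives $K\ge L/(900R)$.

Put $\lambda=L/K$, and suppose that
$$8\gamma(K+1)\le1-e^{-\lambda}. \tag{22}$$
We construct a pair on which every $K$-output channel loses feasibility at some level with margin $\gamma$.

For $0\le i\le K$, let $A_i=e^{-\lambda i}$, and put $w=J/\sum_iA_i$. Take two symbols with contrasts $\pm A_i$, each of mean mass $m_i=w/(2A_i)$. The total mass is $w\sum_iA_i^{-1}=Je^{\lambda K}=1$. The pair has the prescribed $J$, and $V=(K+1)w$.

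Any $K$-output channel $T$ annihilates a nonzero vector $v$ supported on the $K+1$ positive symbols. The columns of $T$ sum to one, so $\sum_iv_i=0$. Choose $j<K$ to maximize $|\sum_{i\le j}v_i|$, and rescale $v$ so that this partial sum is $\gamma V$. Then $|v_i|\le2\gamma V$ for all $i$. With $\tau=(A_j+A_{j+1})/2$, condition (22) gives
$$m_i|A_i-\tau|\ge\frac{w(1-e^{-\lambda})}4\ge2\gamma V\qquad(0\le i\le K). \tag{23}$$

Define
$$\zeta=\frac{1+\gamma V}{1+\mathbb E_m|z-\tau|},\qquad a=\zeta(1-\tau),\qquad b=\zeta(1+\tau).$$
We have $\mathbb E_mz=0$, and $|z-\tau|\le1-\tau z$ on $[-1,1]$. Thus $\zeta\ge1/2$. By (23),
$$1+\mathbb E_m|z-\tau|=1+\tau+2\,\mathbb E_m(z-\tau)_+\ge(1+\tau)(1+\gamma V).$$
So $0<a<b\le1$, and $(1-a,1-b)$ is a level. Put $x=aP-bQ=2\zeta m(z-\tau)$. The level has margin $\gamma$, because
$$G_\varepsilon=\frac{a+b+\|x\|_1}2-1=\gamma V.$$

The positive and negative parts of $x$ have masses $1-b+\gamma V$ and $1-a+\gamma V$. By (23), $|v|\le|x|$ coordinatewise, so subtracting $v$ reverses no sign. Moreover, $x$ is positive exactly on the positive symbols with $i\le j$. Subtracting $v$ therefore lowers each of the two masses by $\gamma V$. It follows that
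$$U=aP+(x-v)_-,\qquad W=bQ+(x-v)_+$$
are admissible laws. They satisfy $U-W=v$, so $TU=TW$ and $n_\varepsilon^T=\infty$.

Hence (22) fails under the hypothesis of part (b). Since $1-e^{-\lambda}\ge L/(K+L)$ and $L\le900RK$,
$$\frac L\gamma<8(K+1)(K+L)\le16\cdot901\,RK^2.$$
Together with $K\ge L/(900R)$, this proves Theorem 6(b). ∎
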